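\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A First-Moment Analysis of Pattern Recognition with Linear Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and O'Sullivan showed that a good ensemble of linear codes, with its syndrome decoder, gives a recognition system for uniform discrete patterns in independent additive noise. We prove their theorem with one expectation and one use of Markov's inequality, and without typical sets. As in the original proof, the parity check matrices have full rank and the noise obeys an equipartition condition. Only one half of that condition is needed, and we show that this half is necessary for the design. The same method gives their truncation theorem for i.i.d.\ patterns and i.i.d.\ noise.
\end{abstract}

\section{INTRODUCTION}
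A recognizer that keeps only a compressed record of each object, and receives only a compressed measurement, can tell apart a limited number of objects. Westover and O'Sullivan \cite{WO} bound that number, and Tuncel \cite{Tuncel} determines its tradeoff with storage in a related model. O'Sullivan and Lai \cite{OL} give a design based on low-density parity-check (LDPC) matrices. The main result of Lai and O'Sullivan \cite[Theorem 3]{LO} extends the design to every good ensemble of linear codes, for uniform patterns in additive noise. Their proof is the only earlier one known to us. It adds a typicality test to the decoder, conditions on the true noise, takes a union bound over false objects and another over typical noise sequences, and then bounds the size of the typical set.

This paper replaces those steps with one observation. Score each syndrome by the probability of the noise sequence to which it is decoded. Different syndromes are decoded to different sequences, so \emph{the scores add up to at most one}, whatever the decoder. A false object produces a uniform syndrome, so the false objects have a small expected total score, and Markov's inequality finishes the proof. The system also becomes simpler, since it needs no typicality test and no threshold. The statement in \cite{LO} mentions only the entropy of the noise, but its proof uses the asymptotic equipartition property (AEP). We assume only one half of the AEP, and we show that the statement is false if this half is omitted.

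First moments of likelihoods are a known tool in channel coding. The closest work is that of Lomnitz and Feder \cite{LF}, who recover a bound of Shannon \cite{Shannon} by conditioning on the sent and received words, applying Markov's inequality to each competing codeword, and taking a union bound. Yassaee, Aref, and Gohari \cite{YAG} average all competing likelihoods at once, using a randomized decoder and Jensen's inequality. We apply Markov's inequality once, unconditionally, to the total. The device belongs to these works. What we add is the observation that it applies to the output of an arbitrary syndrome decoder, optimal or not. Theorems 1--3 below are those of \cite{LO} and keep their numbers.

\section{Model and Definitions}
We use the model of \cite{WO,LO}. Logarithms are to base $2$, and $h(Q)$ is the entropy of a distribution $Q$.

The \textit{environment} has $M_c=2^{nR_c}$ i.i.d.\ patterns $x_1,\dots,x_{M_c}$ in $GF(r)^n$, a uniform index $j$, and a noise sequence $z\in GF(r)^n$ with distribution $P_z$. These are mutually independent. The sensor observes
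\begin{equation}
y=x_j+z .
\end{equation}

The \textit{recognition system} may keep $nR_m$ field symbols of each pattern and $nR_s$ symbols of $y$. Put $R=\min(R_m,R_s)\le1$ and $m=nR$. We treat $m$ and $M_c$ as integers, since rounding changes our bounds only by constant factors. Both sides use one $m\times n$ matrix $H$, leaving any spare symbols unused:
\begin{equation}
s_k=Hx_k,\qquad \sigma=Hy .
\end{equation}
As in the scheme of K\"orner and Marton \cite{KM}, subtraction then removes the true pattern:
\begin{equation}
\label{eq:cancel}
\sigma-s_j=Hz .
\end{equation}
From $\sigma-s_k$ the system computes a score for object $k$. It outputs the index $\hat\jmath$ of the largest score, with ties broken in a fixed way. A random design is drawn independently of the environment.

\textit{Performance} is measured by $P_e^n=P(\hat\jmath\ne j)$, averaged over the environment and the design. The design is \textit{good} if $P_e^n\to0$ as $n\to\infty$. In the proofs of Theorems 1 and 3 we fix $j$, and $i$ ranges over the other indexes.

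\section{Truncation Encoding for Memoryless Patterns and Noise}
Let the pattern symbols be i.i.d.\ with distribution $Q_x$ and the noise symbols i.i.d.\ with distribution $Q_z$. The symbols of $y$ then have distribution $Q_y=Q_x*Q_z$. Take $H=[I_m\ 0]$, and score object $k$ by $Q_z^m(\sigma-s_k)$, where $Q^m$ denotes a product distribution.

\textit{Theorem 1:} For i.i.d.\ patterns and i.i.d.\ noise, truncation encoding is good if
\begin{equation}
R_c<R\,\bigl(h(Q_y)-h(Q_z)\bigr).
\end{equation}

\begin{IEEEproof}
Dividing by a common factor does not change the winner, so use the scores $w_k=Q_z^m(\sigma-s_k)/Q_y^m(\sigma)$. Since $s_i$ is independent of $\sigma$,
\begin{equation}
\E[w_i\mid\sigma]=\frac{\sum_s Q_x^m(s)\,Q_z^m(\sigma-s)}{Q_y^m(\sigma)}=1 .
\end{equation}
The index $j$ wins if $w_j>t$ and $\sum_i w_i\le t$. By Markov's inequality,
\begin{equation}
P_e^n\le P(w_j\le t)+M_c/t .
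\end{equation}
Take $t=2^{n\gamma}$ with $R_c<\gamma<R(h(Q_y)-h(Q_z))$. The second term vanishes. So does the first, by the law of large numbers, because $\log w_j$ is a sum of $nR$ i.i.d.\ terms with mean $h(Q_y)-h(Q_z)$.
\end{IEEEproof}

This is essentially the calculation of \cite{LF}, made on the retained coordinates. The system in \cite{LO} also discards every $k$ for which $(s_k,\sigma)$ is not jointly typical. The theorem covers that system too: $j$ passes the test with probability tending to one, by the law of large numbers, and discarding its competitors cannot hurt it.

\section{Linear Encoding for General Additive Noise}
Now let the patterns be uniform on $GF(r)^n$. The noise may have memory and need not be stationary. We assume that for every $\epsilon>0$,
\begin{equation}
\label{eq:aep}
P\bigl(P_z(z)\le 2^{-n(R_z+\epsilon)}\bigr)\to0 .
\end{equation}
The proof in \cite{LO} takes $R_z$ to be the entropy per symbol and uses that $-\frac1n\log P_z(z)\to R_z$ in probability. Condition (\ref{eq:aep}) is one half of that property. It says that the spectral sup-entropy rate \cite{Han} is at most $R_z$.

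An \textit{ensemble of linear codes} with compression rate $R$ is a random pair $(H,d)$ for each $n$. Here $H$ is an $m\times n$ parity check matrix of rank $m=nR$, and $d$ is a syndrome decoder: for $u\in GF(r)^m$, the output $d(u)$ is either a sequence with syndrome $u$ or a failure symbol $e$. The ensemble is \textit{good} if
\begin{equation}
\delta_n=P\bigl(d(Hz)\ne z\bigr)\to0 .
\end{equation}
The associated recognition system uses $d$ to estimate the noise under each hypothesis. It scores object $k$ by
\begin{equation}
w_k=P_z\bigl(d(\sigma-s_k)\bigr),\qquad P_z(e)=0 .
\end{equation}

\textit{Theorem 2:} For uniform patterns and noise satisfying (\ref{eq:aep}), a good ensemble of full-rank LDPC matrices with compression rate $R$ gives a good recognition system whenever $R_c<R\log r-R_z$.

This is a special case of the main theorem.

\textit{Theorem 3:} Let the patterns be uniform and let the noise satisfy (\ref{eq:aep}). For every good ensemble of linear codes with compression rate $R=\min(R_m,R_s)$, the associated recognition system is good whenever
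\begin{equation}
\label{eq:rate}
R_c<R\log r-R_z .
\end{equation}

\begin{IEEEproof}
For each false index $i$,
\begin{equation}
\label{eq:mean}
\E\,w_i\stackrel{(a)}{=}r^{-m}\,\E\sum_{u\in GF(r)^m}P_z(d(u))\stackrel{(b)}{\le}r^{-m},
\end{equation}
where
\begin{itemize}
\item[(a)] holds because $x_i$ is uniform and independent of $(H,d,y)$, and $H$ is onto, so $H(y-x_i)$ is uniform given $(H,d)$;
\item[(b)] holds because different syndromes are never decoded to the same sequence.
\end{itemize}
By (\ref{eq:cancel}), the index $j$ wins if $d(Hz)=z$, $P_z(z)>t$, and $\sum_i w_i\le t$. Markov's inequality therefore gives, for all $t>0$,
\begin{equation}
\label{eq:bound}
P_e^n\le\delta_n+P\bigl(P_z(z)\le t\bigr)+\frac{M_c\,r^{-m}}{t}.
\end{equation}
With $t=2^{-n(R_z+\epsilon)}$ and $0<\epsilon<R\log r-R_z-R_c$, all three terms vanish.
\end{IEEEproof}

The range in \cite{LO} is written $R_c<R-R_z$. This is (\ref{eq:rate}) when $r=2$, or when $R_c$ and $R_z$ are measured in $r$-ary units. If they are measured in bits and $r>2$, then (\ref{eq:rate}) is larger. The system of \cite{LO}, with its typicality test, is covered as well: under the AEP, a good decoder followed by that test is another good decoder.

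Our conventions on $(H,d)$ are those used in the proof in \cite{LO}, and each is easily arranged.
\begin{itemize}
\item If a decoder can return a sequence with the wrong syndrome, replace such outputs by $e$. No correct output is lost.
\item If $H$ has redundant rows, replace them by unit vectors to obtain a matrix $H'$ of rank $m$ with $H=AH'$. Decode $u$ as $d(Au)$, checking the output against $H'$. This keeps $H$ sparse if it was sparse, and does not increase $\delta_n$.
\item If the code comes with a codeword decoder $D$, set $d(u)=v-D(v)$ with $v$ uniform among the sequences with syndrome $u$, and count these random choices as part of the ensemble. For $u=Hz$, the vector $v-z$ is a uniform codeword independent of $z$, so $\delta_n$ is the average block error probability of $D$.
\end{itemize}

It remains to show that nothing was lost by stating (\ref{eq:aep}) as a hypothesis. The next result is not used above. Its proof is a counting argument in the manner of Verd\'u and Han \cite{VH}.

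\textit{Theorem 4:} Let the patterns be uniform, let the ensemble be good, and let $R_z<R\log r$. If the associated system is good for every positive $R_c$ satisfying (\ref{eq:rate}), then (\ref{eq:aep}) holds.

\begin{IEEEproof}
Fix $(H,d)$ and the patterns. On the event that $\hat\jmath=j$ and $d(Hz)=z$, the pair $(j,z)$ equals $(\hat\jmath,d(\sigma-s_{\hat\jmath}))$, which is a function of $\sigma$. The event thus contains at most $r^m$ pairs. Each pair with $P_z(z)\le t$ has probability at most $t/M_c$. Averaging over the fixed variables gives
\begin{equation}
P\bigl(P_z(z)\le t\bigr)\le P_e^n+\delta_n+\frac{t\,r^m}{M_c}.
\end{equation}
Given $\epsilon>0$, take $t=2^{-n(R_z+\epsilon)}$ and a positive $R_c$ strictly between $R\log r-R_z-\epsilon$ and $R\log r-R_z$. The right side vanishes.
\end{IEEEproof}

If only the entropy is prescribed, it can happen that no design works at all. Take $r=2$ and $R_m=R_s=3/4$, and toss a fair coin. On heads let $z=0$. On tails let $z$ be uniform on the first $m=3n/4$ coordinates and zero elsewhere. The entropy is $3n/8+O(1)$, and the code $H=[I_m\ 0]$ with $d(u)=(u,0)$ never errs. So $R_c=1/3$ lies below $R-R_z=3/8$. But on tails the first $m$ coordinates of $y$ are independent of $j$ and the patterns, and the rest of $y$ takes at most $2^{n/4}$ values. Any system then succeeds with probability at most $2^{n/4}/M_c$, so that $P_e^n\ge\frac12(1-2^{-n/12})$.

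The proof of Theorem 3 also shows what the code is for. Let $H$ be any matrix of rank $m$, truncation included, and score a syndrome $u$ by $P(Hz=u)$. These scores add up to one, and the true object scores at least $P_z(z)$. Hence (\ref{eq:bound}) holds without the term $\delta_n$. For uniform patterns and noise satisfying (\ref{eq:aep}), every full-rank matrix therefore attains (\ref{eq:rate}). The benefit of a good code is computational: a sum over a coset is replaced by one call to the decoder, a parity check, and one evaluation of $P_z$ per object.

Finally, every stationary ergodic noise process satisfies (\ref{eq:aep}) with $R_z$ equal to its entropy rate, by the Shannon--McMillan--Breiman theorem \cite{CT}. Theorem 3 thus applies to such noise, including ergodic Gilbert--Elliott noise, with any ensemble that is good for it.

\end{document}
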